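\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{Generalized Extensive-Form Fictitious Play Need Not Converge}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The main theorem of Schulze's paper on Generalized Extensive-Form
Fictitious Play asserts convergence to equilibrium in two-player,
zero-sum games. We show that this theorem is false, so that it has no
proof at full strength, simple or otherwise. In an explicit family of
games with perfect recall, the exploitability returns infinitely often
to nearly its largest possible value, from every completely mixed
starting point and however ties are broken. We also give short proofs
of the parts that survive: the realization equivalence, and
convergence when each player moves at most once in any play of the
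game. A second counterexample, with six information sets, shows that
``once'' cannot be replaced by ``twice.''
\end{abstract}

\section{Introduction}

Fictitious Play (FP) solves a two-player, zero-sum game by averaging
best responses. It was proposed by Brown \cite{B}, and Robinson
\cite{R} proved that the averages approach the set of Nash Equilibria
(NE). These averages are mixed strategies, which are too large to
store for most games in extensive form, and there have been several
attempts to work with behavior strategies instead. Hendon, Jacobsen
and Sloth \cite{HJS} studied two such processes. Under a condition of
initial uncertainty, they showed that a limit, if there is one, is a
sequential equilibrium, and that there is one in generic games of
perfect information. The Extensive-Form Fictitious Play (XFP) of
Heinrich, Lanctot and Silver \cite{HLS} weights its updates by reach
probabilities so as to reproduce FP exactly, and therefore converges.

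Schulze's Generalized Extensive-Form Fictitious Play (GXFP) \cite{S}
dispenses with these weights. It updates a profile of behavior
strategies by
\begin{equation}\label{GXFP}
b_{n+1}=\left(1-\frac{1}{n+1}\right)b_n+\frac{1}{n+1}\,d_n,
\end{equation}
where the {\em best decision} $d_n$ selects, at each information set,
an action that is optimal when all other decisions are made according
to $b_n$. Theorem 3 of \cite{S} rewrites (\ref{GXFP}) as a generalized
FP in which best responses are replaced by ``weakened better
decisions.'' The main result, Theorem 5 of \cite{S}, states that every
process of this kind, and hence GXFP, converges to the set of NE in
two-player, zero-sum games.

We cannot offer a simpler proof of that result, because it is false.
We give counterexamples for the discrete algorithm (\ref{GXFP})
itself, and verify them by counting. We know of no earlier
counterexample. Two of the ingredients are borrowed. A loop of binary
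decisions with negative feedback is the mechanism behind Jordan's
three-player matching pennies \cite{J}, which, like Shapley's example
\cite{Sh}, makes FP cycle outside the two-player, zero-sum setting. A
chain of decisions that pays only when all of them are made correctly
is the ``combination lock'' of reinforcement learning, used by Agarwal
et al.\ \cite[Section 4.3]{AKLM} to produce exponentially small policy
gradients. The chain is what allows us to fit the loop inside a
zero-sum game.

Section 2 fixes the definition of the algorithm. In section 3, we
prove the realization equivalence, locate the error in \cite{S}, and
prove convergence when each player moves at most once. Section 4
contains the two counterexamples, whose proofs depend only on section
2. The final section is a summary.

\section{The Algorithm}

All games are finite, two-player and zero-sum, with perfect recall.
Player $i$ has information sets ${\cal I}^i$, and the expected
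utilities are $u^1=u$ and $u^2=-u$. For $I\in{\cal I}^i$, the {\em
action-utility} of an action $a$ under the profile $b$ is
$$
U(I,a;b)=\sum_{x\in I}\frac{P^{-i}(x)}{P^{-i}(I)}
\sum_{\ell}P(\ell|x,a)\,{\cal U}^i(\ell).
$$
Here $P^{-i}(x)$ is the product of the probabilities of the opponent's
and chance's moves leading to the node $x$, $P^{-i}(I)$ is its sum
over $I$, $P(\ell|x,a)$ is the probability of ending at the leaf
$\ell$ after $a$ is played at $x$, and ${\cal U}^i(\ell)$ is the
payoff there. At each $I$, the best decision $d_n$ gives probability
one to an action maximizing $U(I,a;b_n)$. If $P^{-i}(I)=0$, any action
is allowed; this never happens in our counterexamples.

We start from a profile $b_1$. Starting (\ref{GXFP}) at $n=0$ is the
special case $b_1=d_0$. Since $(n+1)b_{n+1}=nb_n+d_n$, the probability
$p_n=b_n(I,a)$ of any action satisfies
\begin{equation}\label{count}
\frac mn\,p_m\;\le\;p_n\;\le\;1-\frac mn\,(1-p_m),\qquad 1\le m\le n.
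\end{equation}
If $a$ is selected at none of the steps in $[m,n)$, the left
inequality is an equality, and so $p_n\le m/n$. If it is selected at
all of them, the right inequality is an equality, and so
$p_n\ge1-m/n$.

The {\em total exploitability} of a profile is
$$
v(b)=\max_{e^1}u(e^1,b^2)-\min_{e^2}u(b^1,e^2).
$$
It is the sum of what the two players can gain by deviating. It is
continuous, whether in behavior or in mixed strategies, and vanishes
exactly at the NE. By compactness, convergence to the set of NE is
equivalent to $v(b_n)\to0$.

\section{Convergence of Generalized Extensive-Form Fictitious Play}

We begin with Theorem 3 of \cite{S}, since it is what brings GXFP
within the scope of the main theorem. Let $N_i=|{\cal I}^i|$, and let
$s(I)$ be the action of the pure strategy $s$ at $I$. The mixed
strategy equivalent to $b^i_n$ and the weakened better decision are
$$
\sigma^i_n(s)=\prod_{I\in{\cal I}^i}b_n(I,s(I)),\qquad
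\tilde d^i_n(s)=\frac1{N_i}\sum_{J\in{\cal I}^i}d_n(J,s(J))
\prod_{I\in{\cal I}^i\setminus\{J\}}b_n(I,s(I)).
$$

\begin{theorem}[Schulze]\label{equiv}
With $\alpha^i_n=N_i/n$, there are perturbations $M^i_n=O(1/n)$ such
that
$$
\sigma^i_{n+1}=(1-\alpha^i_{n+1})\sigma^i_n
+\alpha^i_{n+1}(\tilde d^i_n+M^i_{n+1}).
$$
\end{theorem}

\begin{proof}
Player $i$'s mixed strategy under $b_n+\tau(d_n-b_n)$ is a polynomial
in $\tau$ whose degree and coefficients are bounded independently of
$n$. Its constant term is $\sigma^i_n$, and by the product rule its
linear coefficient is $N_i(\tilde d^i_n-\sigma^i_n)$. Put
$\tau=1/(n+1)$.
\end{proof}

When $N_1=N_2$, the two players have common weights, with
$\alpha_n\to0$, $\sum\alpha_n=\infty$ and
$\sum\alpha_n\|M_n\|<\infty$. The hypotheses of Theorem 5 of \cite{S}
are then met. One can arrange that $N_1=N_2$ by appending decisions
that do not affect the payoffs, and this leaves the other updates
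unchanged. A run of GXFP with $v(b_n)\not\to0$ therefore refutes that
theorem.

The proof in \cite{S} asserts that
$\tilde v=\sum_iu^i(\tilde d^i,\sigma^{-i})$ obeys
$d\tilde v/dt\le-\tilde v$ under the continuous-time dynamics, by
analogy with the result of Hofbauer and Sorin \cite{HS} for best
responses. But $\tilde d^i$, unlike a best response, depends on player
$i$'s own strategy, and the inequality fails. Suppose that player 1
receives 1 for saying ``yes'' twice in succession and 0 otherwise,
whatever player 2 does. If both probabilities of ``yes'' equal
$x\in(0,\frac12)$, then $x$ is increasing, and so is $\tilde v=x-x^2$.

The difficulty disappears if no player moves twice, as in the
asymmetric poker game of von Neumann and Morgenstern treated in
\cite{S}. Best decisions are then best responses, and convergence is a
form of Robinson's theorem. We include a direct proof. It is the
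continuous-time argument of Harris \cite{H} and of Hofbauer and Sorin
\cite{HS}, applied to a scaling limit of the action counts, and it
needs no stochastic approximation theory.

\begin{theorem}\label{once}
If each player moves at most once on every path from the root to a
leaf, then every run of GXFP converges to the set of NE.
\end{theorem}

\begin{proof}
The utility is affine in each player's behavior strategy. Using
$\sum_ab(I,a)=1$ to absorb constants, and giving a player who never
moves one trivial decision, we can write $u(b)=\langle
b^1,Ab^2\rangle$ for a matrix $A$. The form
$$
g(e,b)=\langle e^1,Ab^2\rangle-\langle b^1,Ae^2\rangle
$$
is bilinear, and $g(e,e)=0$. We have $v(b)=\max_eg(e,b)$, with the
maximum over pure profiles. This formula extends $v$ to a Lipschitz
function on the whole vector space. Since player $i$ never moves
twice, $u^i(e^i,b^{-i})$ is, up to a term independent of $e^i$, equal
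to
$$
\sum_{I\in{\cal I}^i}P^{-i}(I)\sum_ae(I,a)\,U(I,a;b).
$$
Hence $d_n$ maximizes $g(\cdot,b_n)$.

Let $C$ be the piecewise linear path with $C(0)=0$ and $C(n)=nb_n$, so
that $C'=d_n$ on $(n,n+1)$ for $n\ge1$. The paths $C_n(t)=C(nt)/n$,
$0\le t\le1$, are uniformly Lipschitz. By the Arzel\`a--Ascoli
theorem, we may pass to a subsequence along which $v(b_n)$ tends to
its upper limit and $C_n$ converges uniformly to a Lipschitz path
$\gamma$.

Fix $t\in(0,1)$ at which $\gamma$ and $v\circ\gamma$ are
differentiable. Let $F$ be the convex hull of the pure profiles
maximizing $g(\cdot,\gamma(t))$. There are finitely many pure
profiles, so the maximizers of $g(\cdot,p)$ lie in $F$ for all $p$
near $\gamma(t)$. Since $d_j$ maximizes $g(\cdot,C_n(j/n))$, it
follows that, for small $\eta>0$ and large $n$ in the subsequence,
$C_n'\in F$ almost everywhere on $[t,t+\eta]$. Thus
$(\gamma(t+\eta)-\gamma(t))/\eta\in F$, and so $e=\gamma'(t)\in F$.

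The function $\tau\mapsto v(\gamma(\tau))-g(e,\gamma(\tau))$ is
therefore nonnegative and vanishes at $t$. Its derivative there is
zero, which gives
$$
(v\circ\gamma)'(t)=g(e,e)=0.
$$
This holds for almost every $t$, and $v\circ\gamma$ is Lipschitz, so
$\limsup v(b_n)=v(\gamma(1))=v(\gamma(0))=0$.
\end{proof}

\section{Counterexample Games}

Both counterexamples are card games of the following kind. Each player
is dealt a high or a low card, independently and with equal
probability, and observes only their own card and their own moves. A
player with a low card answers ``yes'' or ``no'' once. With a high
card, player 1 answers up to $k$ times and player 2 up to $l$ times,
stopping at the first ``no.'' These games have perfect recall. We name
the probabilities of ``yes'' as follows.
\begin{center}
\begin{tabular}{lccc}
 & high card & their product & low card\\ \hline
player 1 & $x^{(1)},\dots,x^{(k)}$ & $X$ & $z$\\
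player 2 & $y^{(1)},\dots,y^{(l)}$ & $Y$ & $w$
\end{tabular}
\end{center}
Any function of the form
$$
u=f_{HH}(X,Y)+f_{HL}(X,w)+f_{LL}(z,w)+f_{LH}(z,Y),
$$
with each $f$ affine in each argument, is the expected utility of such
a game. To see this, let $\xi^i$ be 1 if player $i$ never says ``no''
and 0 otherwise, and pay player 1 the amount $4f(\xi^1,\xi^2)$, using
the $f$ that corresponds to the deal.

Define the {\em gains}
$$
G_x=\frac{\partial u}{\partial X},\qquad
G_w=-\frac{\partial u}{\partial w},\qquad
G_z=\frac{\partial u}{\partial z},\qquad
G_y=-\frac{\partial u}{\partial Y}.
$$
At player 1's $j$th decision with a high card,
$$
U(I,\mbox{yes})-U(I,\mbox{no})=2x^{(j+1)}\cdots x^{(k)}\,G_x.
$$
The same holds for player 2 with $y$ in place of $x$, and for the low
cards the differences are $2G_z$ and $2G_w$. In all our runs the
products multiplying the gains are positive initially, and they remain
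so by (\ref{count}). The best decisions are thus determined by the
signs of the four gains.

We say that $x$ {\em rises} at step $n$ if $G_x(b_n)>0$, in which case
``yes'' is selected at all $k$ decisions. It {\em falls} if
$G_x(b_n)<0$, in which case ``no'' is selected at all of them. We use
the same words for $w$, $z$ and $y$. Subscripts on these variables
denote time, and an inequality for $x_n$ is meant to hold for every
$x_n^{(j)}$. We use (\ref{count}) and its two equality cases
throughout.

\subsection{A game with nearly maximal exploitability}

Fix an integer $L\ge24$, and choose $k$ so large that
\begin{equation}\label{k}
e^{-k/(2L)}<\frac{\epsilon}{2},\qquad\mbox{where }
\epsilon=10^{-8}k^{-2}.
\end{equation}
For example, $L=24$ and $k=2000$ will do. Take $l=1$, so that $Y=y$,
and
\begin{equation}\label{game1}
u=X(y-100\epsilon)+\epsilon w(50-100X)+\epsilon z(4-32w)
+\epsilon y(1-2z).
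\end{equation}
Since $|u-Xy|\le200\epsilon$, no profile has exploitability greater
than $1+400\epsilon$. The gains give the following rules.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
 & gain & rises if & falls if\\ \hline
$x$ & $y-100\epsilon(1+w)$ & $y\ge300\epsilon$ & $y<100\epsilon$\\
$w$ & $\epsilon(100X-50+32z)$ & $X>\frac12$ & $X\le\frac1{10}$\\
$z$ & $\epsilon(4-32w-2y)$ & $w<\frac1{16}$ & $w>\frac18$\\
$y$ & $\epsilon(2z-1)-X$ & $z\ge\frac34$ and $X<\frac\epsilon2$
 & $z<\frac12$ or $X>\frac12$
\end{tabular}
\end{center}
Thus $y$ raises $x$, $x$ raises $w$, $w$ lowers $z$, and $z$ raises
$y$. Because the game is zero-sum, each of these influences comes with
a reaction in the opposite direction. The one that could stop the loop
is the term $-X$ in $G_y$, and the long chain keeps it negligible
while $y$ climbs.

\begin{theorem}\label{main}
In the game (\ref{game1}), start GXFP from any profile with $X_1>0$,
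for instance any completely mixed profile, and break ties in any way.
Then
$$
v(b_n)\ge1-\frac{12}{L}-400\epsilon
$$
for infinitely many $n$.
\end{theorem}

\begin{proof}
Call a time $t$ {\em quiet} if $x_t\le\frac12$ and $w_t\le\frac18$.
Put $\rho=10800k\epsilon$, and note that $\rho<1/(2000k)$.

\medskip\noindent
{\em Step 1: if $t$ is quiet, then $y_{Lt}\ge1-12/L$.}
For $t\le n\le Lt$ we have $x_n\le1-1/(2L)$, and so $X_n<\epsilon/2$
by (\ref{k}). Hence $w$ falls on $[t,Lt)$, and $w_n<\frac1{16}$ for
$3t\le n\le Lt$. Hence $z$ rises on $[3t,Lt)$, and $z_n\ge\frac34$ for
$12t\le n\le Lt$. Hence $y$ rises on $[12t,Lt)$, which gives the
claim.

\medskip\noindent
{\em Step 2: if $y_m\ge\rho$, then some later time is quiet.}
Let $T\le\infty$ be the first time after $m$ at which $y<300\epsilon$.
Since $y_n\ge\rho m/n$, we have $T>36km$. Now $x$ rises on $[m,T)$, so
$$
X_n\ge(1-m/n)^k\ge1-km/n>\tfrac12\qquad\mbox{for }3km\le n\le T.
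$$
On $[3km,T)$, therefore, $y$ falls and $w$ rises. The first fact shows
that $T$ is finite. The second gives $w_n\ge\frac34$ for $12km\le n\le
T$. Hence $z$ falls on $[12km,T)$, and $z_T<\frac13$.

Let $t\le\infty$ be the first time after $T$ at which $w\le\frac18$.
Since $w_T\ge\frac34$, we have $t\ge6T$. On $[T,t)$ the variable $z$
falls, so it stays below $\frac12$, and $y$ falls as well. Thus
$y<100\epsilon$ on $[3T,t)$, and $x$ falls there. If $t$ were
infinite, $X$ would tend to zero, so $w$ would fall from some step
onward and also tend to zero, a contradiction. Therefore $t$ is
finite, and $x_t\le3T/t\le\frac12$. So $t$ is quiet.

\medskip\noindent
{\em Step 3: $y_m\ge\rho$ for some $m$.}
Suppose not. A ``yes'' for $y$ at a step $n<2000k$ would give
$y_{n+1}\ge1/(2000k)>\rho$, so there is none. Hence
$y_n=y_1/n<100\epsilon$ on $[108k,2000k)$, and $x$ falls there. For
$216k\le n\le2000k$ we then have $x_n\le\frac12$ and
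$X_n\le2^{-k}<\frac1{10}$. So $w$ falls on $[216k,2000k)$, and
$w_{2000k}\le0.108<\frac18$. The time $2000k$ is quiet, and Step 1
produces a time at which $y\ge\frac12>\rho$, a contradiction.

\medskip
Starting from Step 3 and applying Steps 2 and 1 alternately, we find
infinitely many $n$ with $y_n\ge1-12/L$. At any profile, deviating to
$X=1$ gives $u\ge y-200\epsilon$, and deviating to $y=0$ gives
$u\le200\epsilon$. Hence $v(b_n)\ge y_n-400\epsilon$.
\end{proof}

The bound tends to 1 as $L\to\infty$. The example also covers three
variations on the algorithm.
\begin{itemize}
\item If (\ref{GXFP}) is started at $n=0$ from the uniform profile,
then $X_1=1$, and the theorem applies.
\item If the updates alternate, with player 2 responding to
$b^1_{n+1}$, the proof is unchanged. Each bound on $X$ or $z$ that was
used to determine player 2's decision at step $n$ also holds at time
$n+1$.
\item In this game every $d_n$ is a pair of best responses, since $u$
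is affine in $(X,z)$ and in $(y,w)$. The same runs therefore refute
the claim in \cite{S} that (\ref{GXFP}) converges when best responses
are used in place of best decisions.
\end{itemize}

\subsection{A game with six information sets}

A long chain is not needed if we ask only that convergence should
fail. Take $k=l=2$, so that each player has three information sets and
moves at most twice, and let
\begin{equation}\label{game2}
u=\lambda X(Y-q^2)+\lambda q^2w\left(\tfrac15-X\right)+hz(h-w)+Y(c-z),
\end{equation}
where
$$
\lambda=10^{-7},\qquad h=10^{-21},\qquad q=10^{-28},\qquad c=10^{-45}.
$$
We have not tried to optimize these constants.

\begin{theorem}\label{twice}
In the game (\ref{game2}), start GXFP from the uniform profile $b_1$
and break ties in favor of ``no.'' Then $\limsup v(b_n)>0$.
\end{theorem}

\begin{proof}
A player's two high-card decisions are always updated alike, so
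$X=x^2$ and $Y=y^2$. The gains are
\begin{align*}
G_x&=\lambda\left(y^2-q^2(1+w)\right), &
G_w&=\lambda q^2\left(x^2-\tfrac15\right)+hz,\\
G_z&=h(h-w)-y^2, &
G_y&=z-c-\lambda x^2.
\end{align*}
In particular, $x$ rises if $y\ge2q$ and falls if $y<q$; $w$ rises if
$x\ge\frac12$; and $z$ falls if $y>h$ or $w>h$.

Put $r=10^{-20}$ and $\delta=10^{-44}$. Call a time $m$ {\em active}
if $y_m\ge r$ and $z_m\le5y_m$. The time 1 is active. Given an active
time $m$, we will find a later one at which also $x\le5r$. Note that
while $z$ falls, $nz_n$ is constant, so neither $z/x$ nor $z/y$ can
increase.

\medskip\noindent
{\em Step 1: $x$ and $w$ become large.}
Let $T\le\infty$ be the first time after $m$ at which $y<2q$. On
$[m,4m]$ we have $y\ge r/4>h>2q$, so $T>4m$ and $z$ falls on $[m,4m]$.
Since $x$ rises on $[m,T)$, we have $x_n\ge\frac12$ for $2m\le n\le
T$. Hence $w$ rises on $[2m,T)$, and $w_n\ge\frac12$ for $4m\le n\le
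T$. It follows that $z$ falls on all of $[m,T)$. If $T$ were infinite,
$z$ would eventually stay below $c$ and $y$ would tend to zero, a
contradiction. So $T$ is finite, and
$$
w_T\ge\tfrac12,\qquad y_T<2q,\qquad z_T\le5y_T<10q\le20q\,x_T.
$$

\medskip\noindent
{\em Step 2: all four variables become small.}
Let $t\le\infty$ be the first time after $T$ at which $w\le h$. Then
$t\ge T/(2h)$. On $[T,t)$ the variable $z$ falls, so $z\le20qx$ and
$$
z-c\le\frac{z^2}{4c}\le10^{-9}x^2<\lambda x^2.
$$
Hence $y$ falls on $[T,t)$, and $x$ falls on $[2T,t)$. If $t$ were
infinite, $x$ and $z$ would tend to zero, $G_w$ would eventually stay
negative, and $w$ would tend to zero, a contradiction. So $t$ is
finite, and $T/t\le2h$ gives
$$
x_t\le4h<r,\qquad y_t\le4qh<\delta/2,\qquad z_t\le20qh<\delta/2.
$$
Since $y_t\ge y_1/t=1/(2t)$, we also have $\delta t\ge1$.

\medskip\noindent
{\em Step 3: $z$ and then $y$ recover.}
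Between the times $t$ and $(1+\tau)t$, no probability increases by
more than $\tau$. For $t\le n\le(1+3\delta)t$ we therefore have
$y_n,z_n\le4\delta$ and $x_n\le\frac14$, so that
$$
G_w\le-\tfrac18\lambda q^2+4h\delta<0.
$$
Thus $w_n\le ht/n$ in this range. If moreover $n\ge(1+\delta)t$, then
$h-w_n\ge h\delta/2$, and since $h^2=100\delta$,
$$
G_z\ge50\delta^2-16\delta^2>0.
$$
So $z$ rises at no fewer than $2\delta t-1\ge\delta t$ steps in this
range.

For $(1+3\delta)t<n\le(1+4r)t$ we now have $z_n\ge\delta
t/n\ge\delta/2$ and $x_n\le5r$, so that
$$
G_y\ge\delta/2-c-25\lambda r^2=(5-1-0.25)\cdot10^{-45}>0.
$$
Let $m'=\lfloor(1+4r)t\rfloor$. Before time $m'$, the variable $y$
rises at no fewer than $(4r-3\delta)t-2\ge2rt$ steps. Hence
$y_{m'}\ge r$, while $x_{m'},z_{m'}\le5r$. This is the required active
time.

\medskip
By induction there are infinitely many times at which $y\ge r$ and
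$x\le5r$. At each of them, by deviating to $X=1$, player 1 gains
$$
(1-x^2)\,G_x\ge(1-25r^2)\,\lambda\,(r^2-2q^2)>\lambda r^2/2.
$$
Hence $\limsup v(b_n)\ge\lambda r^2/2>0$.
\end{proof}

\section{Summary}

GXFP can be written in the form of a generalized FP (Theorem
\ref{equiv}), but it does not inherit the convergence of FP, and
Theorem 5 of \cite{S} is false. The algorithm converges in every
two-player, zero-sum game in which each player moves at most once
(Theorem \ref{once}). It can fail when each player is allowed two
moves (Theorem \ref{twice}). In deeper games it can fail from every
completely mixed starting point, with an exploitability that
repeatedly approaches the entire range of the expected utility
(Theorem \ref{main}).

These results do not contradict the numerical experiments in \cite{S},
and they do not decide whether GXFP converges in the particular poker
model with a raise that is used there. They do show that, in a general
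game, the output of GXFP should be checked by computing its
exploitability. The convergence of XFP is unaffected.

\end{document}
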